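\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cf}{\mathbin{\Box\!\!\rightarrow}}
\newcommand{\mcf}{\mathbin{\Diamond\!\!\rightarrow}}
\newcommand{\ucf}{\mathbin{\boxdot\!\!\rightarrow}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\pK}{\mathsf{K}}
\newcommand{\pW}{\mathsf{W}}
\newcommand{\pU}{\mathsf{U}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{U}^-}}
\newcommand{\prev}{{\bigcirc^-}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\hg}{\mathrm{ht}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\ES}{\textup{-EXPSPACE}}
\newcommand{\fml}[1]{\mathit{#1}}

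\title{Tight Bounds for Model Checking\\ Knowledge and Counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic YLTL specifies explainability by combining temporal operators, knowledge and counterfactuals. Finkbeiner and Siber proved that its finite-state model-checking problem is decidable and left the exact complexity open. We determine this complexity for every nesting pattern of the modal operators, with similarity relations given by knowledge-free temporal formulas. In general the problem is $k$-EXPSPACE-complete, where a knowledge operator contributes one to $k$, a `Would' two, and a `Universal Would' three. For fixed similarity formulas, two conditions from Lewis' theory lower the count. If accessibility is downward closed, the third exponential does not accumulate across knowledge operators: $d$ of these above $d$ `Universal Would' operators give $k=3d$ instead of $4d$. If the accessible traces are also totally preordered, every operator contributes just one, even when closest traces do not exist. All three settings have matching lower bounds on a fixed system, the second one with subset-based similarity. Fixing the specification and the similarity formulas lowers the worst-case complexity by exactly one exponential.
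\end{abstract}

\section{Introduction}\label{sec:intro}

A system is explainable to an agent if the agent can tell what would have led to a different outcome. Finkbeiner and Siber~\cite{FS25} made this precise in the logic YLTL, which can state requirements such as their \emph{Internal Counterfactual Explainability} (ICE):
\[
\Box\Big(\lnot\fml{offer}\rightarrow\bigvee_{\alpha,\beta\in\fml{Att}(a)}\K_a\big((\alpha\land\beta)\mcf_a\fml{offer}\big)\Big)\enspace .
\]
Here a rejected applicant $a$ must always know of two attribute values with which they might have received an offer. The main theorem of~\cite{FS25} is that such requirements can be verified automatically on finite-state systems. Its proof passes through two hyperlogics and yields a non-elementary algorithm. The exact complexity was left open. Since then, Bollig et al.~\cite{BFNZ26} have shown EXPSPACE-completeness for formulas that have no counterfactuals and do not nest the knowledge of different agents. In this paper, we determine the cost of the counterfactuals and of their interaction with knowledge.

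\paragraph*{Knowledge and Counterfactuals.}
YLTL has three primitive operators that move between traces: knowledge ($\pK$), Lewis' `Would' ($\pW$), and `Universal Would' ($\pU$). A \emph{pattern} is a word over these three letters that lists the nested operators from the outside in. ICE has the pattern $\pK\pW$, because its `Might' operator is the dual of `Would'.

Counterfactuals refer to a similarity relation on traces, which is given by a temporal formula without knowledge operators. Besides arbitrary relations, we consider \emph{closed} ones, where a trace at least as close as an accessible trace is itself accessible. The subset-based relation used in~\cite{FS25} is closed. We also consider \emph{total} ones, which are closed and compare any two accessible traces, as in Lewis' original theory~\cite{Lewis73}.

\paragraph*{Complexity of Model Checking.}
For every nonempty pattern and each of the three settings, we find the number $k$ for which model checking is $k$-EXPSPACE-complete. In the closed and the total setting the similarity formulas are fixed: the upper bound holds for every choice of them, and the lower bound for a suitable choice. Some values of $k$ are as follows.
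\begin{center}
\begin{tabular}{lccccc}
\toprule
Similarity & $\pW^d$ & $\pU^d$ & $\pK\pW$ & $\pK\pU$ & $\pK^d\pU^d$\\
\midrule
arbitrary & $2d$ & $3d$ & $3$ & $4$ & $4d$\\
fixed and closed & $2d$ & $3d$ & $3$ & $3$ & $3d$\\
fixed and total & $d$ & $d$ & $2$ & $2$ & $2d$\\
\bottomrule
\end{tabular}
\end{center}
The three operators have the quantifier structures $\forall$, $\exists\forall$ and $\forall\exists\forall$, and the first row says that none of these quantifiers can be saved in general. The other rows improve on quantifier counting by an unbounded number of exponentials. In the second row, for example, $d$ knowledge operators can be placed above $\pU^d$ without changing the complexity class.

\paragraph*{Contributions.}
We prove the following, with the upper bounds in Theorem~\ref{thm:upper} and the lower bounds in Theorem~\ref{thm:lower}.
\begin{itemize}
\item For fixed closed relations, we show that a knowledge operator has to pay for only two of the three exponentials of each `Universal Would' in its scope.
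\item For fixed total relations, we evaluate either counterfactual at all positions of a trace with a single exponential. This does not need the limit assumption, i.e., the existence of closest traces.
\item For every nonempty pattern, we match the upper bounds of all three settings on a fixed system. When the specification and the similarity formulas are fixed instead, the tight worst-case bound is $(k-1)$-EXPSPACE.
\end{itemize}

\section{Preliminaries}

We recall the logic of~\cite{FS25}, define our measures on patterns, and collect some facts on automata.

\subsection{Multi-Agent Systems}

A \emph{system} $\mathcal E=(\mathcal K,\Omega,\Sigma)$ consists of a finite Kripke structure $\mathcal K$ with set of traces $\Pi\subseteq(2^{\AP})^\omega$ and, for each agent $a$, a set $\Omega(a)\subseteq\AP$ of observable propositions and a \emph{similarity formula} $\Sigma(a)$. The latter is a formula of LTL with past operators over three copies of $\AP$. An \emph{anchor} is a pair $t=(\pi,i)\in\Pi\times\mathbb N$. We write $x\le_t y$ if the zipped trace $(\pi,x,y)$ satisfies $\Sigma(a)$ at position $i$, leaving the agent implicit. As in~\cite{FS25}, $\le_t$ must be a preorder on $\Pi$ in which $x\le_t\pi$ implies $\pi\le_t x$. A trace $x$ is \emph{accessible} if $\pi\le_t x$.

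We have adopted two conventions here. First, \cite{FS25} nominally allows knowledge operators in $\Sigma(a)$, but evaluates $\Sigma(a)$ on a single zipped trace and does not use them in any example. We exclude them. Second, one may prefer to evaluate $\Sigma(a)$ at position $0$. With past operators this is a special case of our definition, and the relations in our lower bounds do not depend on the position.

The relation is \emph{closed} if, for all anchors $t$, every trace $x\le_t y$ with $y$ accessible is accessible. It is \emph{total} if it is closed and any two accessible traces are comparable. These properties are promises on the input. The \emph{subset relation} over a set of propositions has $x\le_t y$ iff, whenever $x$ differs from $\pi$ on one of these propositions at some position, so does $y$. It is closed, since all traces are accessible.

\subsection{The Logic YLTL}

Formulas are given by the grammar
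\[
\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid{\bigcirc}\varphi\mid\varphi\until\varphi\mid\prev\varphi\mid\varphi\since\varphi\mid\K_a\varphi\mid\varphi\cf_a\varphi\mid\varphi\ucf_a\varphi\enspace .
\]
The Boolean operators, `Next', `Until', `Before' (false at position $0$), `Since', and the derived operators $\Diamond$ and $\Box$ are as usual. The last three operators are called \emph{modal}. Their semantics at $t=(\pi,i)$ is as follows, where $x,y,z$ range over $\Pi$ and subformulas are evaluated at position $i$.
\begin{itemize}
\item $\K_a\varphi$ holds iff $\varphi$ holds on every $x$ that agrees with $\pi$ on $\Omega(a)$ at positions $0,\dots,i$.
\item $\varphi\cf_a\psi$ (`Would') holds iff no accessible trace satisfies $\varphi$, or some accessible $x$ satisfies $\varphi$ and all $z\le_t x$ satisfy $\varphi\rightarrow\psi$.
\item $\varphi\ucf_a\psi$ (`Universal Would') holds iff for every accessible $x$ satisfying $\varphi$ there is a $y\le_t x$ satisfying $\varphi$ such that all $z\le_t y$ satisfy $\varphi\rightarrow\psi$.
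\end{itemize}
Model checking asks whether a formula holds at $(\pi,0)$ for all $\pi\in\Pi$.

\paragraph*{Patterns.}
For $w\in\{\pK,\pW,\pU\}^*$, the fragment YLTL$[w]$ contains the formulas in which the modal operators along each branch of the syntax tree, read from the root, spell a prefix of $w$. Agents, Boolean operators and temporal operators are unrestricted. We define the \emph{weight}, \emph{prefix weight}, \emph{height} and \emph{rank} of $w$ by
\begin{align*}
\wt(w)&=|w|_\pK+2|w|_\pW+3|w|_\pU\enspace ,\\
\pw(w)&=|w|_\pK+2|w|_\pW+2|w|_\pU\enspace ,\\
\hg(w)&=\pw(w)+|v|_\pU\quad\text{for the longest $\pK$-free prefix $v$ of $w$}\enspace ,\\
\rk(w)&=\max\{\hg(w')\mid w'\text{ is a suffix of }w\}\enspace .
\end{align*}
Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE is given by space $\exp_k(\poly(n))$, so $0$-EXPSPACE is PSPACE. Hardness refers to polynomial-time reductions.

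\subsection{Automata}\label{sec:automata}

A tuple of words is read as one word with several tracks. A \emph{pointed word} $(u,i)$ is the word $u$ with an extra bit track that marks position $i$ only. For a language $A$ of pairs we write $A_t=\{x\mid(t,x)\in A\}$. We use the following facts on nondeterministic B\"uchi automata (NBAs).

Union, intersection and projection have the usual sum, product and relabeling constructions. An NBA with $N$ states can be complemented with $2^{O(N\log N)}$ states~\cite{KV01}. An alternating B\"uchi automaton with $N$ states has an equivalent NBA with $2^{O(N)}$ states~\cite{MH84}. The pointed words satisfying a formula $\sigma$ of LTL with past have an NBA with $2^{O(|\sigma|)}$ states~\cite{LPZ85}. In these constructions, initial states, accepting states and transitions can be tested in space polynomial in the length of the states and letters, given such tests for the input automata. The same holds for nonemptiness, by Savitch's theorem.

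Whatever is definable in monadic second-order logic from $\omega$-regular relations is $\omega$-regular. Moreover, for every $\omega$-regular $L\subseteq\Gamma^\omega$ there is a morphism $\mu$ from $\Gamma^+$ to a finite semigroup such that membership of $u_0u_1\cdots$ in $L$ depends only on the sequence $\mu(u_0),\mu(u_1),\dots$~\cite{Buchi62}.

\section{In-Depth Example}\label{sec:example}

Consider a system that handles one application per round and allows every combination of two propositions $\fml{new}$ and $\fml{wait}$. Call a round \emph{open} if both hold, \emph{challenged} if only $\fml{wait}$ holds, and \emph{answered} if neither holds. We take the subset relation and the reference trace $\{\}^\omega$. A trace then moves closer to the reference trace when an open round is challenged or a challenged round is answered. Let
\[
\varphi=\Box(\fml{new}\rightarrow\fml{wait})\land\Box\Diamond\fml{new}\qquad\text{and}\qquad\psi=\Diamond(\fml{wait}\land\lnot\fml{new})\enspace .
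\]
There is no closest trace satisfying $\varphi$. The formula $\varphi\ucf_a\psi$ fails because we can always answer all challenges, and $\varphi\ucf_a\lnot\psi$ fails because we can always challenge another round. If challenges and answers carry data, this exchange can express that every challenge has a correct answer. Together with the choice of the starting trace, it gives the three quantifiers of our lower bound.

The exchange needs infinitely many rounds, since the first $i$ rounds can change only finitely often along a descending chain. A knowledge operator, on the other hand, has to remember only what happened in a finite prefix. This is the reason why it does not pay for the third quantifier (Section~\ref{sec:closed}).

Now order the traces totally, by the length of their common prefix with $\{\}^\omega$. There is still no closest trace satisfying $\varphi$. However, the traces $\{\}^m\{\fml{new},\fml{wait}\}^\omega$ get below every such trace, and any two of them differ in only finitely many positions. We will see that a sequence of this kind exists for every total relation, and that an automaton can guess it (Section~\ref{sec:total}).

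\section{Model Checking}\label{sec:upper}

Fix a pattern, and let $n$ be the size of the input. An automaton has \emph{level} $j$ if it has at most $\exp_{j+1}(\poly(n))$ states, written with logarithmically many bits. When the specification and the similarity formulas are fixed, we use the bound $\exp_j(\poly(n))$ instead. Under either reading, the system and the similarity formulas have NBAs of level $0$. A product with boundedly many factors of level $j$ per subformula has level $j$, and passing from $N$ to $2^{\poly(N)}$ states raises the level by one.

\subsection{Arbitrary Similarity Relations}

For a language $L$ of pointed words, its \emph{labeling} is
\[
\Lab(L)=\{(u,b)\mid b\in\{0,1\}^\omega\text{ and, for all }i,\ b[i]=1\text{ iff }(u,i)\in L\}\enspace .
\]
Similarly, $\Lab(\varphi)$ contains the pairs $(\pi,b)$ where $\pi\in\Pi$ and $b$ marks exactly the positions at which $\varphi$ holds. Automata for labelings are a form of temporal testers~\cite{KPR98}. From one for $\Lab(\varphi)$, a product with a constant-size automaton and a projection give automata for the anchors that satisfy $\varphi$ and for those that violate it.

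\begin{lemma}\label{lem:lab}
If a language $L$ of pointed words has an NBA with $N$ states, then $\Lab(L)$ has an NBA with $2^{\poly(N)}$ states.
\end{lemma}

\begin{proof}
An NBA with $O(N)$ states checks that $b[i]=0$ and $(u,i)\in L$ for some $i$. Its complement verifies the zeros of $b$. To verify the ones, a subset automaton tracks the states reachable on the unmarked prefix. At each $i$ with $b[i]=1$, we guess on an auxiliary track a successor $q_i$ of one of these states under the marked letter. An alternating automaton with $N+1$ states checks that, for all such $i$, the unmarked suffix after $i$ is accepted from $q_i$. We remove alternation, intersect, and project the auxiliary track away.
\end{proof}

\begin{lemma}\label{lem:general}
Labelings of atomic propositions have NBAs of level $0$, and Boolean and temporal operators preserve the level. The operators $\K_a$, $\cf_a$ and $\ucf_a$ raise it by at most $1$, $2$ and $3$, respectively.
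\end{lemma}

\begin{proof}
An atomic proposition is read off the system. For a Boolean or temporal operator, a constant-size NBA relates the new bit track to those of the arguments. We take the product with one automaton per argument and project.

The anchors $t=(\pi,i)$ at which $\K_a\varphi$ fails, $\varphi\cf_a\psi$ holds, and $\varphi\ucf_a\psi$ fails are defined, respectively, by
\begin{align*}
&\exists x.\ x\text{ agrees with }\pi\text{ on }\Omega(a)\text{ up to }i\ \land\ \lnot\varphi(x)\enspace ,\\
&\big(\lnot\exists x\ge_t\pi.\ \varphi(x)\big)\ \lor\ \exists x\ge_t\pi.\ \varphi(x)\land\lnot\exists z\le_t x.\ \varphi(z)\land\lnot\psi(z)\enspace ,\\
&\exists x\ge_t\pi.\ \varphi(x)\land\lnot\exists y\le_t x.\ \varphi(y)\land\lnot\exists z\le_t y.\ \varphi(z)\land\lnot\psi(z)\enspace .
\end{align*}
As we have automata for both truth values of $\varphi$ and $\psi$, these need $0$, $1$ and $2$ nested complementations. Lemma~\ref{lem:lab} adds one level. Finally, we intersect with the system and flip the bit track where necessary.
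\end{proof}

\subsection{Closed Similarity Relations}\label{sec:closed}

To evaluate a knowledge operator, we will need a small transition graph for its argument, but not a small acceptance condition. A \emph{skeleton} for $L\subseteq\Gamma^\omega$ is a finite graph $(Q,I,\delta)$, with $I\subseteq Q$ and $\delta\subseteq Q\times\Gamma\times Q$, for which there exist languages $L_q\subseteq\Gamma^\omega$ such that
\begin{equation}\label{eq:skeleton}
L=\bigcup_{q\in I}L_q\qquad\text{and}\qquad L_q=\bigcup_{(q,\gamma,q')\in\delta}\gamma\,L_{q'}\quad\text{for all }q\in Q\enspace .
\end{equation}
The languages $L_q$ are not part of the data and are never computed. Every NBA is a skeleton for its language. We write $\post_\gamma$ and $\pre_\gamma$ for the $\gamma$-successors and $\gamma$-predecessors of a set of states.

\begin{lemma}\label{lem:skeleton}
The sum, product and relabeling constructions yield skeletons for union, intersection and projection. If $L$ has a skeleton with $N$ states, then its complement has one with $2^N$ states and, if $L$ consists of pointed words, $\Lab(L)$ has one with $4^N$ states. Consequently, Lemma~\ref{lem:general} also holds for skeletons.
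\end{lemma}

\begin{proof}
For products take $L_q\cap L'_{q'}$, and for projections take the images of the $L_q$. Sums and the addition of tracks are immediate.

Let $T(v)=\{q\mid v\in L_q\}$. By~\eqref{eq:skeleton}, $T(\gamma v)=\pre_\gamma(T(v))$. For the complement, the states are the sets $T\subseteq Q$, the transitions are $(\pre_\gamma(T'),\gamma,T')$, and $T$ is initial if $T\cap I=\emptyset$. The languages $\{v\mid T(v)=T\}$ satisfy~\eqref{eq:skeleton}.

For the labeling, the states are pairs $(S,T)$ of subsets of $Q$, and those with $S=I$ are initial. There is a transition from $(S,T)$ to $(S',T')$ on $(\gamma,\ell)$ iff
\[
S'=\post_{(\gamma,0)}(S),\qquad T=\pre_{(\gamma,0)}(T'),\qquad \ell=1\Leftrightarrow\post_{(\gamma,1)}(S)\cap T'\neq\emptyset\enspace .
\]
Assign to $(S,T)$ the pairs $(v,b)$ such that the unmarked word $v$ has $T(v)=T$, and $b[i]=1$ iff $(v,i)\in\bigcup_{q\in S}L_q$. Separating the cases $i=0$ and $i>0$ gives~\eqref{eq:skeleton}.
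\end{proof}

For a counterfactual with antecedent $\varphi$ and consequent $\psi$, let $A_t$ be the set of accessible traces that satisfy $\varphi$, and let $B_t\subseteq A_t$ contain those that violate $\psi$. Both sets are empty if the word $t$ is not an anchor. The languages $A$ and $B$ have NBAs or skeletons of the same level as the labelings of $\varphi$ and $\psi$. A set $D\subseteq A_t$ is \emph{dense below} $x\in A_t$ if for every $y\in A_t$ with $y\le_t x$ there is a $z\in D$ with $z\le_t y$. It is \emph{somewhere dense} if this holds for some $x\in A_t$. For a closed relation, all traces quantified in the semantics are accessible, so
\begin{equation}\label{eq:dense}
\varphi\ucf_a\psi\text{ fails at }t\quad\text{iff}\quad B_t\text{ is somewhere dense}\enspace .
\end{equation}

\begin{lemma}\label{lem:dense}
For a fixed similarity formula that defines a closed relation, $\ucf_a$ raises the level of skeletons by at most $2$.
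\end{lemma}

\begin{proof}
Let $A$ and $B$ have skeletons with at most $N$ states. By Lemma~\ref{lem:skeleton}, it suffices to find a skeleton with $2^{O(N)}$ states for the anchors in~\eqref{eq:dense}.

We use two standard facts on density. First, if $D$ is dense below $x$, then it contains some $z\le_t x$ and is dense below $z$. So the witness can be chosen in $D$. Second, $D\cup D'$ is somewhere dense iff $D$ or $D'$ is. Indeed, suppose that $D\cup D'$ is dense below $x$ and $D$ is not. Then some $y\le_t x$ in $A_t$ has no element of $D$ below it, and $D'$ is dense below $y$.

For finite words $s$ and $u$ of the same length, over the alphabets of anchors and of traces, let
\[
L_{s,u}=\{t'\mid\text{the set of traces in }B_{st'}\text{ with prefix }u\text{ is somewhere dense in }A_{st'}\}\enspace .
\]
The desired language is $L_{\varepsilon,\varepsilon}$. By the second fact,
\begin{equation}\label{eq:split}
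L_{s,u}=\bigcup_{\gamma,\eta}\gamma\,L_{s\gamma,u\eta}\enspace ,
\end{equation}
where $\gamma$ and $\eta$ range over letters. By the first fact, with $t=st'$, we have $t'\in L_{s,u}$ iff
\begin{equation}\label{eq:prefix}
\exists x'.\ ux'\in B_t\land\forall v\,\forall y'.\ \big(vy'\in A_t\land vy'\le_t ux'\big)\rightarrow\exists z'.\ uz'\in B_t\land uz'\le_t vy'\enspace ,
\end{equation}
where $v$ ranges over words of length $|u|$. The innermost quantifier no longer chooses a prefix.

Let $M$ be the subset automaton of an NBA for the similarity relation. It has constant size, and its state $M(s,u,v)$ after a prefix determines which continuations are in the relation. The \emph{type} of $(s,u)$ consists of
\begin{itemize}
\item the set of states that the skeleton for $B$ reaches on $(s,u)$, and
\item the set of all triples $(q,M(s,v,u),M(s,u,v))$ such that $|v|=|u|$ and the skeleton for $A$ reaches $q$ on $(s,v)$.
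\end{itemize}
There are $2^{O(N)}$ types. The type of $(s\gamma,u\eta)$ is computed from $\gamma$, $\eta$ and the type of $(s,u)$, by extending $v$ with every letter. By~\eqref{eq:skeleton}, the first component determines the two conditions on $B_t$ in~\eqref{eq:prefix}, and the quantifier over $v$ can be replaced by one over the triples. Hence $L_{s,u}$ depends only on the type.

Take the reachable types as states, the type of $(\varepsilon,\varepsilon)$ as the initial state, and the updates by $(\gamma,\eta)$ as $\gamma$-transitions. By~\eqref{eq:split}, this is a skeleton.
\end{proof}

A knowledge operator turns a small skeleton back into a small NBA. The possibly much larger NBA for its argument is used only in a subroutine.

\begin{lemma}\label{lem:know}
If $\Lab(\varphi)$ has a skeleton of level $j$ and an NBA of level $h$, then $\Lab(\K_a\varphi)$ has an NBA of level $j+1$. Its transitions are decided by nonemptiness tests on NBAs of level $\max(h,j+1)$.
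\end{lemma}

\begin{proof}
Take a skeleton for the language $L$ of anchors that violate $\varphi$. For a nonempty finite sequence $o$ of observations of $a$, let $S(o)$ be the set of states reached on unmarked words with observation $o$. Let $S^\bullet(o)$ be the corresponding set for words marked at their last position. A deterministic automaton of level $j+1$ maintains these two sets. Write $o(\pi,i)$ for the observation of $\pi$ up to $i$. By~\eqref{eq:skeleton}, $\K_a\varphi$ fails at $(\pi,i)$ iff $S^\bullet(o(\pi,i))$ contains a state $q$ with $L_q\neq\emptyset$.

Call a set of states \emph{refuted} if it equals $S^\bullet(o(\pi',i'))$ for some $(\pi',i')\in L$. This is a nonemptiness test on the product of the deterministic automaton with the NBA for $L$. If $\K_a\varphi$ fails at $(\pi,i)$, then an indistinguishable counterexample shows that $S^\bullet(o(\pi,i))$ is refuted. Conversely, every refuted set contains a state $q$ with $L_q\neq\emptyset$. So it suffices to run the deterministic automaton together with the system, and to require $b[i]=0$ exactly when the current set $S^\bullet$ is refuted.
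\end{proof}

\subsection{Total Similarity Relations}\label{sec:total}

A subset of a preordered set is \emph{coinitial} if every element is above one of its members. In a total preorder, the somewhere dense sets are exactly the nonempty coinitial ones. For total relations the two counterfactuals therefore coincide, as observed in~\cite{FS23}:
\begin{equation}\label{eq:total}
\text{each of }\varphi\cf_a\psi\text{ and }\varphi\ucf_a\psi\text{ fails at }t\quad\text{iff}\quad B_t\text{ is nonempty and coinitial in }A_t\enspace .
\end{equation}

\paragraph*{Infinite Chains of Closer Traces.}
We first find a substitute for closest traces. Let $[x]$ be the countable set of words that differ from $x$ in finitely many positions. The proof of the next lemma adapts the Ramsey and shuffling technique of Kuske and Lohrey~\cite{KL08} and of Kaiser, Rubin and B\'ar\'any~\cite{KRB08}.

\begin{lemma}\label{lem:coinitial}
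Let $D$ and $\{(t,x,y)\mid x\le_t y\}$ be $\omega$-regular. If $D_t$ is nonempty and totally preordered by $\le_t$, then $[x]\cap D_t$ is coinitial in $D_t$ for some $x\in D_t$.
\end{lemma}

\begin{proof}
Write $x\trianglelefteq y$ if $x,y\in D_t$ and every word in $[y]\cap D_t$ is above a word in $[x]\cap D_t$. This is a preorder on $D_t$ that is unaffected by finite changes within $D_t$. It is total: if $x\trianglelefteq y$ fails, then some word in $[y]\cap D_t$ is below all of $[x]\cap D_t$. We show that the associated equivalence $\approx$ has finitely many classes. A $\trianglelefteq$-least word then proves the lemma.

The relation $\trianglelefteq$ is $\omega$-regular in $(t,x,y)$. Take a morphism $\mu$ for it into a finite semigroup $H$, and take any $|H|^2+1$ words of $D_t$. By Ramsey's theorem, $\mathbb N$ splits into consecutive nonempty intervals $I_0,I_1,\dots$ such that, for each pair $x,y$ of these words, the factors of $(t,x,y)$ on $I_1,I_2,\dots$ all have the same idempotent image. By the pigeonhole principle, two of the words, $x$ and $y$, are such that $(t,x,x)$ and $(t,y,y)$ have the same image on $I_0$ and the same image $e$ on the later intervals. We prove $x\approx y$. Let $f$ and $g$ be the idempotents of $(t,y,x)$ and $(t,x,y)$.

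For $J\subseteq\{1,2,\dots\}$, let $x_J$ follow $y$ on the intervals $I_j$ with $j\in J$, and $x$ elsewhere. Whether $x_J\trianglelefteq x_{J'}$ holds depends only on the sequence that has $f$ at the indices in $J\setminus J'$, $g$ at those in $J'\setminus J$, and $e$ elsewhere. Call the sequence \emph{positive} if it does hold. Since $x\trianglelefteq x$, the sequence $e^\omega$ is positive, so every $x_J$ is in $D_t$. Hence changing finitely many entries does not affect positivity. Neither does merging finite groups of equal neighbors, by idempotence. Thus neither does deleting the first entry, which we can first make equal to the second.

By totality, $(fege)^\omega$ or $(gefe)^\omega$ is positive. They are shifts of each other, so both are. Let $J_1$, $J_2$ and $J_3$ contain the indices whose residues modulo $5$ are in $\{1\}$, $\{1,2\}$ and $\{4\}$, respectively. The pairs $(J_1,J_3)$ and $(J_2,J_3)$ give $(feege)^\omega$ and $(ffege)^\omega$, which both merge to $(fege)^\omega$. Hence $x_{J_1}\approx x_{J_3}\approx x_{J_2}$. The pairs $(J_2,J_1)$ and $(J_1,J_2)$ now show that $(ef)^\omega$ and $(eg)^\omega$ are positive, and so are their shifts. Therefore
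\[
x=x_\emptyset\approx x_{\{2,4,6,\dots\}}\approx x_{\{1,2,3,\dots\}}\approx y\enspace .\qedhere
\]
\end{proof}

We encode sequences of traces by combs, a device known from automatic structures (see, e.g., \cite{BGLZ22}). Here, a \emph{comb} consists of three infinite words $u,v,x$ and a track that marks positions $0=m_0<m_1<\cdots$. Its \emph{teeth} are the words $u[0,m_j)\,v[m_j,m_{j+1})\,x[m_{j+1},\infty)$ for $j\in\mathbb N$.

\begin{lemma}\label{lem:comb}
Let the similarity relation be total, and let $D\in\{A,B\}$ have an NBA with $N$ states. There is an NBA with $O(N^3)$ states for a language $C$ such that every $C_t$ consists of combs with all teeth in $D_t$ and, if $D_t\neq\emptyset$, contains a comb whose teeth are coinitial in $D_t$.
\end{lemma}

\begin{proof}
The automaton checks the marking and guesses paths of the NBA for $D$. The first is a path on $(t,u)$ from an initial state. The second is a path on $(t,x)$ with infinitely many accepting states. On each interval $[m_j,m_{j+1})$, a third path on $(t,v)$ leads from the state of the first at $m_j$ to the state of the second at $m_{j+1}$. Then every tooth has an accepting run.

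Let $D_t\neq\emptyset$. Apply Lemma~\ref{lem:coinitial} to the words of $D_t$ annotated with accepting runs, ordered by ignoring the annotation. We obtain a countable coinitial set within some $[x]$. Taking running minima in an enumeration gives a nonincreasing sequence, all of whose subsequences are coinitial. By compactness, we may assume that it converges letterwise to some $u$. Given $m_j$, choose a member of the sequence, later than those chosen before, that agrees with $u$ up to and including $m_j$. Choose $m_{j+1}>m_j$ such that it agrees with $x$ from $m_{j+1}$ on, and copy the part in between into $v$. The teeth of the resulting comb form a subsequence, and the annotations supply the required paths.
\end{proof}

\paragraph*{Sharing Witnesses Between Positions.}
A labeling needs combs for infinitely many anchors on the same trace. Totality allows us to store all of them in one word.

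\begin{lemma}\label{lem:total}
For a fixed similarity formula that defines a total relation, $\cf_a$ and $\ucf_a$ raise the level of NBAs by at most $1$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ have NBAs with at most $N$ states. For combs, write $c\preceq_t d$ if every tooth of $d$ is above some tooth of $c$. This relation is definable from the fixed similarity formula, so it has an NBA $\mathcal M$ with a constant number of states. Fix $\pi\in\Pi$ and $D\in\{A,B\}$, and let $\mathcal C$ be the NBA of Lemma~\ref{lem:comb}. The relation $\preceq_t$ is a preorder on $C_t$, and its least elements are the combs that are coinitial in $D_t$.

\emph{Threads.} Consider a run of $\mathcal C$ on $(t,c)$. Its \emph{signature} at time $m$ is $(q,S,T)$, where $q$ is its state before reading position $m$, $S$ is the set of states that $\mathcal M$ reaches on $(t,c,c)[0,m)$, and $T$ is the set of states from which $\mathcal M$ accepts $(t,c,c)[m,\infty)$. There are $O(N^3)$ signatures. A \emph{thread for $i$} is a least comb of $C_{(\pi,i)}$ together with the signatures of an accepting run on it.

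Suppose that threads for $i$ and $i'$ have the same signature $(q,S,T)$ at time $m$. Let $t=(\pi,i)$ and $t'=(\pi,i')$, and split the two combs at $m$ as $c_1c_2$ and $d_1d_2$. We can exchange parts in two situations.
\begin{enumerate}[label=(\roman*)]
\item Let $i,i'<m$. Then $t$ and $t'$ agree from $m$ on, so $c_1d_2\in C_t$ and $d_1c_2\in C_{t'}$. As $d_1d_2$ is least, $d_1d_2\preceq_{t'}d_1c_2$. Thus $\mathcal M$ accepts $(t[m,\infty),d_2,c_2)$ from a state in $S$, which gives $c_1d_2\preceq_t c_1c_2$. So $c_1d_2$ is least in $C_t$.
\item Let $i,i'\ge m$. Then $t$ and $t'$ agree before $m$, so $d_1c_2\in C_t$ and $c_1d_2\in C_{t'}$. We have $d_1d_2\preceq_{t'}c_1d_2$. Thus $\mathcal M$ reaches a state in $T$ on $(t[0,m),d_1,c_1)$, which gives $d_1c_2\preceq_t c_1c_2$. So $d_1c_2$ is least in $C_t$.
\end{enumerate}
The sets $S$ evolve deterministically forward, and the sets $T$ deterministically backward. In both cases, the signatures of the spliced run are therefore the spliced signatures, and we obtain another thread for $i$.

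\emph{A coherent choice.} We choose a thread for every $i$ with $D_{(\pi,i)}\neq\emptyset$ so that the following holds. If the threads for $i$ and $i'$ have the same signature at time $m$, then they coincide from $m$ on if $i,i'<m$, and they coincide before $m$ if $i,i'\ge m$.

Proceed by increasing $i$, starting from any thread for $i$. If it shares a signature with an earlier thread at a time $m>i$, take the least such $m$ and follow that thread from $m$ on, by~(i). Next, if it shares a signature with the thread for some $i'<i$ at a time $m\le i'$, take the greatest such $m$ over all $i'$ and follow that thread before $m$, by~(ii). The two changes do not interfere. Every meeting covered by the requirement now lies in a part copied from an earlier thread, where the requirement holds by induction.

\emph{The code.} The chosen threads are described by one word with three entries at each position $m$:
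\begin{itemize}
\item a map that sends the signature at $m$ to the letter at $m$ and the signature at $m+1$, valid for all threads with $i<m$;
\item a map that sends the signature at $m+1$ to the letter and the signature at $m$, valid for all threads with $i>m$;
\item the letter at $m$ and the signatures at $m$ and $m+1$ of the thread for $m$, or $\bot$ if $D_{(\pi,m)}=\emptyset$.
\end{itemize}
We extend the maps arbitrarily to total ones, and call any word of this format a \emph{code}. Its letters have length $\poly(N,n)$. For each $i$ whose third entry is not $\bot$, a code determines a unique sequence of letters and signatures. An automaton with $\poly(N)$ states can guess $i$ and follow this sequence. It guesses the signatures before $i$ and checks them against the backward maps.

\emph{The automaton.} Given $(\pi,b)$ and codes for $A$ and $B$, let $c^A$ and $c^B$ be the letter sequences decoded for $i$, and let $t=(\pi,i)$. There is an \emph{error} at $i$ if one of the following holds for some $D\in\{A,B\}$:
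\begin{enumerate}
\item the entry for $D$ is $\bot$, but $D_t\neq\emptyset$;
\item it is not $\bot$, and the decoded states do not form an accepting run of the corresponding NBA $\mathcal C$ on $(t,c^D)$;
\item it is not $\bot$, and some trace of $D_t$ is above no tooth of $c^D$;
\item $b[i]$ violates the rule that $b[i]=0$ iff neither entry is $\bot$ and $c^B\preceq_t c^A$.
\end{enumerate}
An NBA with $\poly(N)$ states detects that an error exists. For 2, it finds a wrong initial state or transition, or checks that only finitely many states are accepting. For 1 and 3, it guesses a trace of $D_t$. The comparisons in 3 and 4 and their negations have NBAs of constant size.

We complement this NBA, project the codes away and intersect with the system, which gives $2^{\poly(N)}$ states. If there is no error, then $\bot$ marks exactly the empty sets, and the decoded combs are coinitial in $A_t$ and $B_t$. For such combs, $c^B\preceq_t c^A$ holds iff $B_t$ is coinitial in $A_t$. So $b$ is correct by~\eqref{eq:total}. Conversely, for the correct $b$ the coherent threads give codes without errors.
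\end{proof}

\subsection{The Upper Bounds}

We can now assemble the algorithms.

\begin{theorem}[YLTL Model Checking]\label{thm:upper}
Let $w$ be a nonempty pattern, and consider one of the following settings.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The similarity formulas are part of the input, and $k=\wt(w)$.
\item They come from a fixed finite set and define closed relations, and $k=\rk(w)$.
\item They come from a fixed finite set and define total relations, and $k=|w|$.
\end{enumerate}
Then model checking \textup{YLTL}$[w]$ is in $k\ES$. If the specification and the similarity formulas are fixed, it is in $(k-1)\ES$.
\end{theorem}

\begin{proof}
For a letter $\mathsf O$, a formula of YLTL$[\mathsf Ow']$ is a Boolean and temporal combination of atomic propositions and of operators $\mathsf O$ applied to formulas of YLTL$[w']$. We construct automata for the labelings by induction on the suffixes $w'$ of $w$. In~(a), Lemma~\ref{lem:general} gives NBAs of level $\wt(w')$. In~(c), Lemmas~\ref{lem:general} and~\ref{lem:total} give level $|w'|$.

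In~(b), we maintain both a skeleton of level $\pw(w')$ and an NBA of level $\hg(w')$. For a counterfactual, the skeleton comes from Lemma~\ref{lem:skeleton} or~\ref{lem:dense}. The NBA comes from Lemma~\ref{lem:general}, since $\hg(\pW w')=\hg(w')+2$ and $\hg(\pU w')=\hg(w')+3$. For knowledge, the NBA of Lemma~\ref{lem:know} serves as both, since $\hg(\pK w')=\pw(\pK w')=\pw(w')+1$.

In each setting all automata have level at most $k$, including those in the tests of Lemma~\ref{lem:know}. We do not store them, but test states and transitions recursively. Each construction enumerates states and letters of its ingredients, and Lemmas~\ref{lem:dense} and~\ref{lem:know} also use reachability and nonemptiness tests. All of this takes space polynomial in $n$ and the length of a state of level $k$, and the recursion has depth $O(n)$. That length is $\exp_k(\poly(n))$, or $\exp_{k-1}(\poly(n))$ in the fixed case. A last nonemptiness test decides whether the labeling of the specification contains a pair $(\pi,b)$ with $b[0]=0$.
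\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We start from a problem with $k$ alternating quantifiers over finite words, and then simulate up to three quantifiers with each modal operator.

\subsection{Alternating Quantifiers on Finite Words}

Let $X_0,\dots,X_k$ be disjoint nonempty finite sets of propositions. A \emph{matrix} defines a set $R_0$ of nonempty finite words over their union. It is either a deterministic finite automaton (DFA) or a past-time LTL formula evaluated at the last position. Put $R_{j+1}=\lnot\exists X_j.\,R_j$. That is, $R_{j+1}$ contains the nonempty words over $X_{j+1}\cup\dots\cup X_k$ that cannot be extended by $X_j$-tracks to a word of $R_j$. The next lemma is a version of Stockmeyer's yardstick construction~\cite{Stockmeyer74,SVW87}. We include a proof for the form that we need.

\begin{lemma}\label{lem:yard}
For every $k\ge1$ there are fixed sets $X_0,\dots,X_k$ such that deciding $R_k\neq\emptyset$ is $k\ES$-hard for formula matrices and $(k-1)\ES$-hard for DFA matrices.
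\end{lemma}

\begin{proof}
A \emph{$j$-description} defines a language in the form $\exists X_j\lnot\exists X_{j-1}\cdots\lnot\exists X_0.\,\theta$, with a matrix $\theta$. An \emph{$N$-ruler} is a bit track that marks exactly the positions $l,l+N,l+2N,\dots$ of a word, for some position $l$ in it. Suppose that the $N$-rulers have a $j$-description, and let $F$ and $G$ be matrices. Then every projection of
\begin{equation}\label{eq:ruler}
\{u\mid F(u),\text{ and }G(u,\rho)\text{ for all $N$-rulers $\rho$ of length }|u|\}
\end{equation}
has a $(j+1)$-description. To see this, write the condition as $\lnot\exists\rho.\,\lnot F\lor(\rho\text{ is an $N$-ruler}\land\lnot G)$, and move $F$ and $G$ into the matrix.

The $N2^N$-rulers are such a projection. We add tracks $\fml{row}$, $\fml{bit}$ and $\fml{carry}$ for a binary counter, and say that a position \emph{overflows} if it has both $\fml{bit}$ and $\fml{carry}$. The matrix $F$ requires the following. The new ruler and $\fml{row}$ have a common first mark $l$, and the first row has only zero bits. From $l$ on, $\fml{carry}$ holds exactly at the $\fml{row}$ marks and directly after overflows. After $l$, the new ruler marks exactly the $\fml{row}$ marks that directly follow an overflow. The matrix $G$ requires $\rho=\fml{row}$ if $\rho$ starts at $l$. It also requires that, if $\rho$ starts at $p\ge l$ and has a second mark, the bit at that mark is $\fml{bit}[p]\oplus\fml{carry}[p]$. So the rows have length $N$ and count modulo $2^N$, with the last row possibly cut off.

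The $n$-rulers have a DFA with $O(n)$ states. With DFA matrices we thus obtain a $(k-1)$-description of the $N$-rulers for some $N\ge\exp_{k-1}(n)$. With formula matrices, the counter conditions for $N=n$ can be stated directly by nesting $\prev$ up to $n$ times, without $\rho$. This gives a $0$-description of the $n2^n$-rulers, and hence $N\ge\exp_k(n)$.

Finally, fix a deterministic one-tape machine for a complete problem of the class in question. Choose $n$ polynomial in the input length such that $N-2$ exceeds its space bound. Write the computation as $\$c_0\$c_1\cdots$ with configurations of length $N-1$, so that the letter at $p+N$ is a fixed function of those at $p-1,p,p+1$. We use~\eqref{eq:ruler} once more. Now $F$ says that the word begins with $\$$ and the initial configuration, padded with blanks up to the next $\$$ or the end, and that an accepting state occurs. The matrix $G$ says that a ruler starting at the first position marks exactly the letters $\$$, and that any other ruler has the prescribed letter at its second mark, if it has one. The resulting language has a $k$-description, and it is nonempty iff the machine accepts. We merge its free tracks into $X_k$ and pad empty sets $X_j$ with unused propositions.

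The final matrix is a Boolean combination of boundedly many conditions. Those that depend on $n$ or on the input have formulas or DFAs of polynomial size. The others are fixed first-order properties, which have DFAs and, by Kamp's theorem~\cite{Kamp68}, past-time formulas.
\end{proof}

\subsection{Simulating Quantifiers}

Our systems have a fixed set of \emph{inputs}, which contains $X_0,\dots,X_k$, a separator $\#$, and the auxiliary propositions introduced below. Position $0$ has the empty label, and the inputs are chosen freely at all later positions. Cutting these later positions after each $\#$ divides a trace into finite \emph{blocks} and possibly an infinite rest. For a formula matrix there are no other propositions, so the Kripke structure is fixed. For a DFA matrix, the structure restarts the DFA on each block and reports acceptance through an output $\fml{ok}$. In both cases a trace is determined by its inputs. The subset relation is taken over all inputs.

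A \emph{$P$-trace} is one on which no input outside $P$ ever holds, which we express by a formula $\fml{clean}_P$. The formulas $\fml{all}(Q)$ and $\fml{none}(Q)$ say that all, respectively none, of the propositions in $Q$ hold at each position after $0$. With past operators, we write these and all other properties of whole traces so that their truth does not depend on the current position.

Let $P$ contain $\#$ and $X_j,\dots,X_k$, and be disjoint from $X_0,\dots,X_{j-1}$. A block is \emph{in $R_j$} if its restriction to $X_j\cup\dots\cup X_k$ is. A formula \emph{represents $R_j$ on $P$}
\begin{itemize}
\item \emph{locally} if, on every $P$-trace, it holds at the last position of a block iff that block is in $R_j$;
\item \emph{in the limit with selector $e$} if, on every $P$-trace and at every position, it holds iff all but finitely many $e$-blocks are in $R_j$. Here $e$ is a propositional formula over $P$, and an $e$-block is a block whose last position satisfies $e$.
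\end{itemize}
If $\varphi$ is a local representation, then $\Diamond\Box(\#\land e\rightarrow\varphi)$ is one in the limit. For a DFA matrix, $\fml{ok}$ represents $R_0$ locally. For a formula matrix, let $\fml{first}=\prev(\#\lor\lnot\prev\fml{true})$. Recursively replacing $\prev\chi$ by $\lnot\fml{first}\land\prev\chi$ and $\chi\since\chi'$ by $(\chi\land\lnot\fml{first})\since\chi'$ gives a local representation of linear size.

\paragraph*{Freezing Tracks.}
Under the subset relation a counterfactual may change every input, whereas a quantifier must leave the outer tracks alone. We enforce this through the antecedent. Let $P\neq\emptyset$, $Y$ and a set of \emph{work} propositions be disjoint. Let $P'$ be their union together with fresh propositions $\fml{live}$, $p^+$ for $p\in P$, and $p^-$ for $p\in P\cup Y$. The formula $\fml{rails}$ says that, at every position after $0$, exactly one of $p^+,p^-$ holds for each $p\in P$, and exactly one of $p,p^-$ holds for each $p\in Y$. The formula $\fml{match}$ says that $p\leftrightarrow p^+$ always holds for each $p\in P$. For formulas $\alpha$ and $\beta$, put
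\begin{align*}
\alpha^*&=\fml{clean}_{P'}\land\fml{rails}\land\big((\fml{match}\land\fml{all}(\fml{live})\land\alpha)\lor(\lnot\fml{match}\land\fml{none}(\fml{live}))\big)\enspace ,\\
\beta^*&=\fml{all}(\fml{live})\land\beta\enspace .
\end{align*}
Fix a $P$-trace $\pi$ and a position $i$. A $P'$-trace is \emph{proper} if it agrees with $\pi$ on $P$ and satisfies $\fml{rails}$, $\fml{match}$ and $\fml{all}(\fml{live})$. A proper trace is determined by its $Y$-tracks and work tracks, and these are arbitrary. Let $\mathcal P$ be the set of proper traces that satisfy $\alpha$ at $i$. For $x,z\in\mathcal P$, write $z\sqsubseteq x$ if they agree on $Y$ and the work tracks of $z$ are contained in those of $x$.

\begin{lemma}\label{lem:freeze}
Under the subset relation,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\alpha^*\cf_a\beta^*$ holds at $(\pi,i)$ iff there is an $x\in\mathcal P$ such that every $z\sqsubseteq x$ satisfies $\beta$;
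\item $\alpha^*\ucf_a\lnot\beta^*$ fails at $(\pi,i)$ iff there is an $x\in\mathcal P$ such that for every $y\sqsubseteq x$ some $z\sqsubseteq y$ satisfies $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some trace satisfies $\alpha^*$ through its second disjunct, so the `Would' is not vacuous. Both left-hand sides thus assert that there is a suitable witness $x$ satisfying $\alpha^*$.

If $x$ is not proper, then some trace $y$ below $x$ satisfies $\alpha^*\land\fml{none}(\fml{live})$. Indeed, either $x$ itself does, or $x$ satisfies $\fml{match}$ and differs from $\pi$ on $P$. In the latter case we reset $P$ to its values on $\pi$ and erase $\fml{live}$. No trace below $y$, including $y$, satisfies $\beta^*$. Hence $x$ is not a witness in either statement.

If $x$ is proper, then a trace below $x$ agrees with $\pi$ on $P$ and is contained in $x$ on the other inputs. If it satisfies $\alpha^*$, then $\fml{rails}$ forces it to agree with $x$ on $Y$ and on all $p^+$ and $p^-$. So it satisfies $\fml{match}$ and belongs to $\mathcal P$. The traces below $x$ that satisfy $\alpha^*$ are therefore exactly the $z\sqsubseteq x$, and both claims follow.
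\end{proof}

In the following constructions, a track that is true everywhere lies above all values of that track. This way of obtaining a universal quantifier from minimality is familiar from the propositional lower bounds of Eiter and Gottlob~\cite{EG92}.

\begin{lemma}\label{lem:steps}
In each case below, a representation of $R_{j+d}$ on $P$ is obtained from a representation $\varphi$ of $R_j$ of the same kind on a suitable set $P'$. It arises by placing one copy of $\varphi$ below one modal operator in a fixed context. The set $P'$ and the selector of $\varphi$ do not depend on the matrix.
\begin{center}\upshape
\begin{tabular}{cllcl}
\toprule
Case & Operator & Similarity relation & $d$ & Representation\\
\midrule
1 & $\pK$ & irrelevant & 1 & local\\
2 & $\pW$ or $\pU$ & a fixed total relation & 1 & local\\
3 & $\pW$ or $\pU$ & the subset relation & 2 & local or in the limit\\
4 & $\pU$ & a fixed relation & 3 & local\\
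5 & $\pU$ & the subset relation & 3 & in the limit\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
For local representations, quantifying over an infinite track amounts to quantifying over its part in the current block. We use this throughout.

\emph{Case 1.} Let $P'=P\cup X_j$, and use a new agent $a$ with $\Omega(a)=P$. At the end of a block, the indistinguishable $P'$-traces have the same block on $P$ and arbitrary $X_j$-tracks. So $\K_a(\fml{clean}_{P'}\rightarrow\lnot\varphi)$ is as required.

\emph{Case 2.} Let $P'=P\cup X_j$. Use a new agent for which $x\le_t y$ iff $x$ agrees with $\pi$ on $P$ or $y$ does not. This is a total preorder whose least elements are the traces that agree with $\pi$ on $P$. Among them, $\pi$ satisfies $\fml{clean}_{P'}$. Hence $\fml{clean}_{P'}\cf_a\lnot\varphi$ and $\fml{clean}_{P'}\ucf_a\lnot\varphi$ both express $\lnot\exists X_j.\,\varphi$.

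\emph{Case 3.} Let $Y=X_{j+1}$ and $Z=X_j$, so that $R_{j+2}=\forall Y\exists Z.\,R_j$. Apply Lemma~\ref{lem:freeze} with the work propositions $Z\cup\{\fml{wait}\}$, where $\fml{wait}$ is fresh, and with
\[
\alpha=\fml{all}(Z\cup\{\fml{wait}\})\lor(\fml{none}(\fml{wait})\land\varphi)\enspace ,\qquad\beta=\fml{all}(\fml{wait})\enspace .
\]
In both parts of the lemma, the witnesses are the traces that satisfy the first disjunct of $\alpha$ and have no trace satisfying the second below them. Such a trace exists iff $\exists Y\forall Z.\,\lnot\varphi$. Thus $\lnot(\alpha^*\cf_a\beta^*)$ and $\alpha^*\ucf_a\lnot\beta^*$ both express $\forall Y\exists Z.\,\varphi$, which settles the local case.

In the limit we keep the selector $e$. If almost all $e$-blocks are in $R_{j+2}$, then for any $Y$ we can choose a suitable $Z$ block by block. If infinitely many are not, we combine their counterexamples into one choice of $Y$ for which no $Z$ works.

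\medskip
For the last two cases, let $Y=X_{j+2}$, $Z=X_{j+1}$ and $V=X_j$. The complement of $R_{j+3}$ is $\exists Y\forall Z\exists V.\,R_j$. The work propositions are $Z$, a fresh copy $Z^-$ of $Z$, $V$, and a fresh proposition $\fml{wait}$. As in Section~\ref{sec:example}, we distinguish three kinds of intervals. An interval is
\begin{itemize}
\item \emph{open} if all work propositions hold throughout;
\item \emph{challenged} if $Z^-$ is the complement of $Z$, and all of $V$ and $\fml{wait}$ hold throughout;
\item \emph{answered} if $Z^-$ is the complement of $Z$, and $\fml{wait}$ holds nowhere.
\end{itemize}
By erasing work propositions, an open interval can be challenged with any value of $Z$. A challenged interval can be answered with any value of $V$, but only with the same $Z$.

\emph{Case 4.} Call a trace \emph{far} if it differs from $\pi$ on all of $Z\cup Z^-$ at position $1$. Use a new agent whose relation is the subset relation without the pairs $(\pi,y)$ in which $y$ is neither $\pi$ nor far. This is definable in LTL with past. It is a preorder with $\pi$ minimal, because the subset relation is a partial order with least element $\pi$ in which the far traces are upward closed.

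Apply the three notions to the interval of all positions after $0$, and put
\[
\alpha=\fml{open}\lor\fml{challenged}\lor(\fml{answered}\land\varphi)\enspace ,\qquad\beta=\fml{answered}\enspace .
\]
The trace $\pi$ violates $\fml{rails}$, so the order among the traces satisfying $\alpha^*$ is unchanged. The proof of Lemma~\ref{lem:freeze}(ii) therefore applies, except that the witness $x\in\mathcal P$ must now be far, which means open. An open trace is a witness iff every challenged trace below it has an answered trace of $\mathcal P$ below it. Hence $\alpha^*\ucf_a\lnot\beta^*$ fails iff $\exists Y\forall Z\exists V.\,\varphi$.

\emph{Case 5.} Let $e$ be the required selector. In Lemma~\ref{lem:freeze}, freeze a fresh proposition $\fml{sel}$ together with $Y$, and call the $(e\land\fml{sel})$-blocks \emph{selected}. Let $\varphi$ have the selector $e\land\fml{sel}\land\lnot\fml{wait}$. Let $\alpha$ say that every selected block is open, challenged or answered, that infinitely many of them are open, and that $\varphi$ holds. The last condition then means that almost all selected answered blocks are in $R_j$. Let $\beta$ say that no selected block is challenged. Call an $e$-block of $\pi$ \emph{winning} if it satisfies $\exists Y\forall Z\exists V.\,R_j$. We have to show that $\alpha^*\ucf_a\lnot\beta^*$ fails iff infinitely many blocks are winning.

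Suppose that infinitely many are. Let $x\in\mathcal P$ select exactly the winning blocks, carry a winning value of $Y$ on each, and leave them all open. Given $y\sqsubseteq x$, answer each of its selected challenged blocks with a value of $V$ that puts the block into $R_j$. The resulting trace $z$ has the same open blocks as $y$ and no new wrong answers. So $z\in\mathcal P$, $z\sqsubseteq y$, and $z$ satisfies $\beta$. Thus $x$ is a witness in Lemma~\ref{lem:freeze}(ii).

Suppose that only finitely many blocks are winning, and let $x\in\mathcal P$. Infinitely many selected open blocks of $x$ are not winning. Challenge every second one with a value of $Z$ that has no correct answer for the $Y$ of $x$. This gives a trace $y\in\mathcal P$ with $y\sqsubseteq x$. A trace $z\sqsubseteq y$ satisfying $\beta$ would have to answer all these challenges. It would have infinitely many wrong answers and violate $\varphi$, contradicting $z\in\mathcal P$. So there is no witness.
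\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
For every nonempty pattern $w$ and each setting of Theorem~\ref{thm:upper}, with the same $k$, the following holds.
\begin{enumerate}
\item There is a fixed system of that setting on which model checking \textup{YLTL}$[w]$ is $k\ES$-complete.
\item There are a fixed formula of \textup{YLTL}$[w]$ and fixed similarity formulas for which model checking on the systems of that setting is $(k-1)\ES$-complete.
\end{enumerate}
In setting \textup{(b)}, all agents can be given the same subset relation.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness we reduce from Lemma~\ref{lem:yard}, with formula matrices for the first claim and DFA matrices for the second. We build a formula $\varphi$ that represents $R_k$ in the limit on $P=X_k\cup\{\#\}$ with selector $\fml{true}$. The sets of propositions and the selectors in Lemma~\ref{lem:steps} are determined from the outside in, and the inputs are all propositions that arise. The formulas are then built from the inside out, starting with the local representation of $R_0$.

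In~(a), we use Cases 1, 3 and 4 locally for the letters $\pK$, $\pW$ and $\pU$ of $w$, respectively, and reach $R_{\wt(w)}$. In~(c), we use Cases 1 and 2 and reach $R_{|w|}$, giving the agents of Case 1 the similarity formula $\fml{true}$. In both settings we pass to the limit at the end.

In~(b), write $w=w_1w_2w_3$, where $\hg(w_2w_3)=\rk(w)$ and $w_2$ is the longest $\pK$-free prefix of $w_2w_3$. For $w_3$ we use Cases 1 and 3 locally and reach $R_{\pw(w_3)}$. We then pass to the limit, and use Case 3 for each $\pW$ and Case 5 for each $\pU$ of $w_2$. This reaches the index $\pw(w_3)+2|w_2|_\pW+3|w_2|_\pU=\rk(w)$.

Now let $\chi=\lnot(\fml{clean}_P\land\Box\Diamond\#\land\varphi)$. A trace that violates $\chi$ contains a block in $R_k$, and repeating any word of $R_k$ as a block gives such a trace. So the system satisfies $\chi$ iff $R_k=\emptyset$. In~(b) it remains to add the operators of $w_1$. Under the subset relation, $\fml{true}\cf_a\chi$ and $\fml{true}\ucf_a\chi$ are equivalent to $\chi$. Also, $\K_a\chi$ holds at position $0$ of all traces iff $\chi$ does. So these operators do not change the answer.

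The formula lies in YLTL$[w]$, and the reduction takes polynomial time. With formula matrices only the specification depends on the instance, and with DFA matrices only the Kripke structure does. The claims follow since the space classes are closed under complement.
\end{proof}

\section{Related Work}

The closest work is that of Finkbeiner and Siber~\cite{FS25}, whose decidability theorem we refine. The `Universal Would' comes from their earlier logic with unnested counterfactuals~\cite{FS23}. Finkbeiner, Frenkel and Siber~\cite{FFS25} decide a fragment of a second-order variant of YLTL that quantifies over causes. Carelli, Finkbeiner and Siber~\cite{CFS25} bound the size of automata for temporal causes, with a doubly exponential lower bound in the effect. Nested counterfactuals over propositional knowledge bases were studied by Eiter and Gottlob~\cite{EG96}. There, closest worlds always exist, so the infinite chains that drive our results do not arise.

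For knowledge and time under synchronous perfect recall, decidability goes back to van der Meyden and Shilov~\cite{MS99}. Bozzelli, Maubert and Murano~\cite{BMM24} give the exact complexity by alternation depth for future-time logics. Bollig et al.~\cite{BFNZ26} treat past and metric operators without agent alternation, so EXPSPACE-completeness for the pattern $\pK$ is due to them. Tracking the states consistent with an observation, as in Lemma~\ref{lem:know}, is standard in this line of work. Our addition is to run this construction on a skeleton that is smaller than the available automaton.

Paying one exponential per quantifier alternation, as in Lemma~\ref{lem:general}, is the usual approach for quantified temporal logic~\cite{SVW87} and for hyperlogics~\cite{FRS15}. The tools behind Lemmas~\ref{lem:coinitial} and~\ref{lem:comb} were developed for cardinality and Ramsey quantifiers on automatic structures~\cite{KL08,KRB08,BGLZ22}. Wang and Wang~\cite{WW26} use a similar compactness and splicing argument on infinite words to obtain tight bounds for infinity and uncountability quantifiers. We apply these tools to coinitial subsets of total preorders.

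\section{Conclusion \& Outlook}

We have determined the complexity of YLTL model checking for every nesting pattern, both for arbitrary knowledge-free similarity formulas and for fixed ones that define closed or total relations. With fixed total similarity, a counterfactual costs as much as a knowledge operator. With subset-based similarity, it costs two or three exponentials, and the third does not accumulate across knowledge operators.

Two questions remain. Our bounds for closed and total relations treat the similarity formulas as constants, and we have not determined the exact complexity when such formulas are part of the input. Also, the lower bounds concern the hardest formulas of a pattern, with a number of agents and propositions that depends on the pattern. Individual requirements such as ICE, whose counterfactuals have propositional arguments, may be easier to verify.

\end{document}
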